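# Aggregated Iterative Differentiation without Lower-Level Convexity: A Sharp Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated iterative differentiation (AggITD) estimates a federated hypergradient by multiplying Hessian steps of size $\lambda$ along a lower-level trajectory of stepsize $\beta$. Its analysis relies on strong convexity, which makes every factor a contraction. In this paper, we ask which ratios $\lambda/\beta$ keep the product from exploding when the lower level is nonconvex and its updates carry isotropic Gaussian noise. We show that, as $\beta\to0$, the $p$-th moment of the estimator has nonpositive growth rate on every smooth confining problem if and only if
$$\lambda/\beta\le 1/\max\{2,p\}.$$
Above the ratio $1/2$, the product can even diverge almost surely. The upper bound is nonasymptotic and allows stochastic Hessians, local steps and arbitrary client heterogeneity. For $\lambda\le\beta/4$, a Poincaré constant replaces the strong convexity constant in the known variance bound, and we also bound the bias. On one explicit problem, AggITD with a small ratio recovers the hypergradient, while implicit differentiation and AggITD with a large ratio both diverge.

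## 1 Introduction

Federated bilevel optimization models tasks such as hyperparameter tuning and representation learning over data held by $m$ clients. It takes the form
$$\min_x f(x,y^*_{(x)}),\qquad y^*_{(x)}\in\arg\min_{y\in\mathbb R^d} g(x,y),$$
where $f=\frac1m\sum_i f_i$, $g=\frac1m\sum_i g_i$, $f_i=\mathbb E F_i(\cdot;\zeta)$ and $g_i=\mathbb E G_i(\cdot;\zeta)$.

Hypergradient estimators approximate a Hessian inverse through products of matrices $I-\lambda\nabla_y^2g$. Approximate implicit differentiation (AID), used in FedNest (Tarzanagh et al., 2022), evaluates all factors at the last lower-level iterate. Xiao and Ji (2023) proposed AggITD, which evaluates them along the trajectory to save communication.

The two products behave alike under strong convexity. However, Xiao and Ji also train two network layers at the lower level, and report that their method converges there while FedNest does not. A trajectory tends to leave regions of negative curvature, whereas a frozen iterate cannot. Moreover, AggITD has a stepsize $\lambda$ that is separate from the stepsize $\beta$ of the trajectory. This suggests a question: *is there a ratio $\lambda/\beta$ for which AggITD is stable on every nonconvex landscape?*

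Some noise is necessary, since a noiseless trajectory can rest at a saddle point. We answer the question when the server adds Gaussian noise at an arbitrary temperature $T>0$.

### 1.1 Main contributions

**Stability on every landscape.** For $p\ge2$ and $\lambda\le\beta/p$, the $p$-th moment of the product has exponential growth rate at most $O(\beta^{3/2})$ per step (Theorem 1). Bounding the factors separately gives a rate of order $\beta$. No convexity, projection or clipping is used.

**A matching lower bound.** For every ratio above $1/2$, we construct a problem on which the product diverges almost surely. For every ratio above $1/p$, the $p$-th moment can diverge already in dimension one (Theorem 2). This determines the threshold for every $p>0$ (Corollary 1).

**Variance and bias without convexity.** Under a Poincaré inequality and $\lambda\le\beta/4$, we recover the variance bound of Xiao and Ji up to a factor $O(d^{2\lambda/\beta})$. We also bound the bias (Corollary 2).

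| Estimator | Stepsize | Worst case over nonconvex problems |
|---|---|---|
| AID | any $\lambda$ | every moment grows exponentially |
| AggITD | $\lambda>\beta/2$ | product diverges almost surely |
| AggITD | $\beta/p<\lambda\le\beta/2$ | $p$-th moment grows exponentially |
| AggITD | $\lambda\le\beta/\max\{2,p\}$ | $p$-th moment is stable |

*Table 1: Stability in the sense of Definition 1. The strongly convex analysis of Xiao and Ji takes $\lambda\ge\beta$.*

### 1.2 Related work

**Hypergradient estimation.** Rates for iterative differentiation are known for contractions and strongly convex problems (Grazzi et al., 2020; Scieur et al., 2022; Mehmood et al., 2026). Marion et al. (2025) differentiate Gibbs averages under a log-Sobolev inequality. They use a covariance formula, which involves no Hessian product.

**Differentiating Langevin dynamics.** The closest work is Assaraf et al. (2018). They study the tangent process of a nonconvex Langevin diffusion, which corresponds to $\lambda=\beta$, and bound its variance under conditions on the smallest Hessian eigenvalue. Flandoli et al. (2017) bound Lyapunov exponents through the same quantity. Such scalar bounds cannot give Theorem 1, as explained after Theorem 2. Ni (2025) damps the tangent process and compensates with a likelihood-ratio term. To our knowledge, no stepsize ratio was previously known to be stable on all landscapes.

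**Techniques.** We borrow four ideas.

- Lemma 1 starts from the positivity of the Witten Laplacian on one-forms (Witten, 1982; Helffer and Sjöstrand, 1994).
- Complex interpolation of matrix products follows Sutter et al. (2017). Garg et al. (2018) applied it along Markov chains.
- Our hard instance imitates potential isotropic Brownian flows, which are unstable exactly when $d>4$ (Le Jan, 1985; Baxendale and Harris, 1986).
- We analyze that instance with perturbed test functions (Papanicolaou et al., 1977).

**Notations.** We fix $x$ and usually omit it. Write $H(y)=\nabla_y^2g(x,y)$ and $J(y)=\nabla_x\nabla_yg(x,y)$. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\|U\|_\pi^2=\int|U|^2d\pi$. Unless stated otherwise, $C$ is an absolute constant that may change between lines.

## 2 Federated Hypergradient Computation

### 2.1 Federated Hypergradient and Existing Approach

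At a nondegenerate minimizer, the hypergradient is $\nabla_xf-JH^{-1}\nabla_yf$. A nonconvex minimizer may jump as $x$ varies, so we also consider the smoothed objective
$$f_T(x)=\int f(x,y)\,\pi(dy),\qquad \pi(dy)\propto e^{-g(x,y)/T}dy .$$

One lower-level iteration of Xiao and Ji is the following random map $S$. The server aggregates $q=\frac1m\sum_i\nabla_yG_i(y;\zeta_i)$. Client $i$ starts at $y_0^i=y$ and takes $\tau_i\ge1$ steps
$$y^i_{v+1}=y^i_v-\frac{\beta}{\tau_i}\big(\nabla_yG_i(y_v^i;\zeta_v^i)-\nabla_yG_i(y;\zeta_v^i)+q\big).\tag{1}$$
Then $S(y)=\frac1m\sum_i y^i_{\tau_i}$.

Along a trajectory $y^0,\dots,y^N$, AggITD draws $Q$ uniformly from $\{0,\dots,N\}$ and computes
$$z_Q^Q=\widehat{\nabla_yf}(y^Q),\qquad z_Q^t=\big(I-\lambda\widehat H(y^t)\big)z_Q^{t-1}\quad(t>Q).\tag{2}$$
It returns
$$\widetilde h=\widehat{\nabla_xf}(y^N)-\widetilde h^I,\qquad \widetilde h^I=\lambda(N+1)\widehat J(y^N)z_Q^N.\tag{3}$$
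A hat denotes the average over clients of sampled derivatives. All samples are drawn independently.

### 2.2 Our Method: Slowing the Hessian Recursion

**Our idea.** The following heuristic explains the threshold. For small $\beta$, the trajectory resembles a diffusion with generator $-\mathcal L$, where $\mathcal L\succeq0$. Although $H$ is indefinite, $\mathcal L+H$ is nonnegative on vector fields. With $\theta=\lambda/\beta$, the second moment of (2) is governed by
$$\mathcal L+\theta(H\otimes I+I\otimes H)=\theta(\mathcal L+H\otimes I)+\theta(\mathcal L+I\otimes H)+(1-2\theta)\mathcal L .$$
All three terms are nonnegative when $\theta\le1/2$.

**Technical challenges.** First, the actual chain is not reversible, and its invariant law is unknown. Second, the tensor identity says nothing about a general real exponent $p$. Third, a large second moment may be caused by rare events, so almost sure divergence needs its own argument.

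## 3 Proposed Algorithm

Algorithm 1 is AggITD with the noise of stochastic gradient Langevin dynamics (Welling and Teh, 2011). It needs no additional communication.

> **Algorithm 1: Noisy AggITD**
>
> 1. Set $\alpha=1-\sqrt{\beta L}$, with $L$ from Assumption 1. Draw $Q$ uniformly from $\{0,\dots,N\}$.
> 2. For $t=0,\dots,N$:
>    - if $t\ge Q$, compute $z_Q^t$ by (2);
>    - if $t<N$, set $y^{t+1}=S(y^t)+\sqrt{2\alpha\beta T}\,\xi^t$ with an independent $\xi^t\sim\mathcal N(0,I)$.
> 3. Return $\widetilde h$ from (3).

The factor $\alpha$ only reparametrizes the noise level, so that the reference measure $\pi$ does not depend on $\beta$. In the analysis, we continue the recursions for all $t$ and write $P\varphi(y)=\mathbb E[\varphi(y^{t+1})\mid y^t=y]$.

## 4 Main Results

### 4.1 Definitions and Assumptions

**Assumption 1.** Each $F_i(\cdot;\zeta)$ is $C^1$ and $M$-Lipschitz. Each $G_i(\cdot;\zeta)$ is $C^2$ with $L$-Lipschitz gradient, and $\nabla_y^2G_i$ and $\nabla_x\nabla_yG_i$ are $\rho$-Lipschitz. All sampled derivatives are unbiased.

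**Assumption 2.** For all $y$ and $\zeta$, $|\nabla_yG_i(y;\zeta)-\nabla_yg_i(y)|\le\sigma$.

**Assumption 3.** The function $e^{-g(x,\cdot)/T}$ is integrable.

Compared with Xiao and Ji, we drop strong convexity and bounded client dissimilarity, and we strengthen bounded gradient variance to bounded noise. Assumption 3 holds for any nonnegative loss with weight decay.

Let $\mu\ge0$ be any number such that the Poincaré inequality
$$\mu\operatorname{Var}_\pi(\varphi)\le T\|\nabla\varphi\|_\pi^2\tag{4}$$
holds for all Lipschitz $\varphi$. The value $\mu=0$ is always allowed and imposes no condition. A $\mu$-strongly convex $g$ satisfies (4) with the same $\mu$.

Throughout, Assumptions 1–3 hold and
$$K=\Big(1+\frac{\rho\sqrt T}{L^{3/2}}\Big)d^{3/2}+\frac{\sigma^2}{LT},\qquad \beta L\le \frac{c_0}{K^2},\qquad \varepsilon=C_0K(\beta L)^{3/2}.$$
Here $c_0$ is a small absolute constant and $C_0$ is a large one.

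**Definition 1.** A ratio $\theta>0$ is *universally $p$-stable* if, for every problem satisfying Assumptions 1–3 and every deterministic $y^0$, the choice $\lambda=\theta\beta$ gives
$$\limsup_{\beta\to0}\ \limsup_{N\to\infty}\ \frac{1}{\beta N}\log\mathbb E|\widetilde h|^p\le0 .$$

### 4.2 Stability Analysis

The first lemma shows that a vector field can concentrate on negative curvature only by varying quickly.

**Lemma 1 (Curvature).** For $r\in[0,1]$ and every bounded Lipschitz $v:\mathbb R^d\to\mathbb R^d$,
$$T\|\nabla v\|_\pi^2+r\int v^\top Hv\,d\pi\ \ge\ \min\{r,1-r\}\,\mu\|v\|_\pi^2 .$$

Taking $v$ constant and $r=1/2$ shows that $\mu\le L$. The next two lemmas replace reversibility.

**Lemma 2 (Near invariance).** The measures satisfy $\pi P\le e^{\varepsilon}\pi$.

**Lemma 3 (Smoothing in one iteration).** Let $\Lambda=1+6\beta L$. For bounded measurable $\varphi$, the function $P\varphi$ is bounded and Lipschitz, and
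$$\|P\varphi\|_\pi^2+2\alpha\Lambda^{-2}\beta T\|\nabla P\varphi\|_\pi^2\le e^\varepsilon\|\varphi\|_\pi^2 .$$

Let $u_t$ be the density of $y^t$ with respect to $\pi$, and put $\chi_t=\|u_t\|_\pi$.

**Lemma 4 (Warm start).** For deterministic $y^0$, we have $\chi_1<\infty$ and $\chi_{t+1}\le e^{\varepsilon/2}\chi_t$ for $t\ge1$. If $\varepsilon\le\beta\mu/4$, the chain has an invariant density $u_\infty$ with
$$\|u_\infty-1\|_\pi\le C\sqrt{\varepsilon/(\beta\mu)},\qquad \|u_{t+1}-u_\infty\|_\pi\le e^{-\beta\mu t/4}\|u_1-u_\infty\|_\pi .$$

We now state the upper bound.

**Theorem 1.** Let $p\ge2$ be real and $0<\lambda\le\beta/p$. Put $\gamma=\min\{p\lambda,\beta-p\lambda\}\,\mu$. For all fixed $0\le Q\le N$,
$$\mathbb E|z_Q^N|^p\le\sqrt d\,\chi_{Q+1}M^p\,e^{(\varepsilon-\gamma)(N-Q)} .$$

The residual $\varepsilon$ does not depend on the number of critical points or on the barriers between them. When $p\lambda\le\beta/2$, the rate $\gamma=p\lambda\mu$ matches, to first order in $\lambda$, that of the quadratic $g=\mu|y|^2/2$.

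The next theorem shows that the range of $\lambda$ cannot be enlarged.

**Theorem 2.** Let $\lambda=\theta\beta$. In each case below, there is a problem satisfying Assumptions 1–3 with
$$g(x,y)=g_0(y-x),\qquad f(x,y)=y_1,\qquad T=1,\qquad \mu>0,$$
identical clients and no sampling noise, and a number $c>0$, such that the conclusion holds for all small $\beta$, all $y^0$, all $\tau_i$ and each fixed $Q$.

**(a)** If $\theta>1/2$ and $2\theta(d-1)>d+2$, then almost surely
$$\liminf_{N\to\infty}(\beta N)^{-1}\log|z_Q^N|\ge c .$$

**(b)** If $p>0$, $\theta>1/p$ and $d=1$, then
$$\liminf_{N\to\infty}(\beta N)^{-1}\log\mathbb E|z_Q^N|^p\ge c .$$

In case (a), the smallest eigenvalue of $H(y^t)$ must have a negative time average. The product of the *norms* of the factors therefore diverges at every fixed ratio once $\beta$ is small. Hence Theorem 1 depends on cancellation between factors.

**Corollary 1.** For every $p>0$, the ratio $\theta$ is universally $p$-stable if and only if $\theta\le1/\max\{2,p\}$.

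### 4.3 Estimation Properties

It remains to identify what the stable estimator computes. For a constant matrix $B$ of the same shape as $J$, define
$$\eta_B=\Big(\int\|J+BH\|^4d\pi\Big)^{1/4}.$$
This measures how far a change of $x$ is from a translation of the landscape.

**Corollary 2.** Suppose $\lambda\le\beta/4$ and $\varepsilon\le\beta\mu/4$, and let $y^0$ have the invariant law of Lemma 4. Put $\bar M=d^{\lambda/\beta}M$. For every $N\ge1$ and every $B$,
$$\mathbb E|\widetilde h^I|^2\le C\,\frac{\lambda(N+1)L^2\bar M^2}{\mu},$$
$$|\mathbb E\widetilde h-\nabla f_T(x)|\le C\bar M\Big[\frac{\eta_B}{\mu}+(1+\|B\|)\Big(e^{-\lambda\mu N/2}+\sqrt{\frac{\varepsilon}{\beta\mu}}\Big)\Big].$$

The first bound has the form of Proposition 2 of Xiao and Ji. If $\lambda\log d\le\beta$, then $\bar M\le eM$ and the two agree up to an absolute constant.

The term $\eta_B$ is controlled in two situations.

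- If $y^*$ is a nondegenerate minimizer and $B=-J(y^*)H(y^*)^{-1}$, then $\eta_B\le\rho(1+\|B\|)(\mathbb E_\pi|y-y^*|^4)^{1/4}$.
- If $g(x,y)=g_0(y-x)$, then $\eta_I=0$, however nonconvex $g_0$ is.

The problem in Theorem 2(a) is of the second kind. Its unique minimizer is $y^*_{(x)}=x$, and both its classical and its smoothed hypergradient equal $e_1$. With $\lambda=\beta/4$, the bias therefore tends to zero as $\beta\to0$ and $\beta N\to\infty$, and the second moment is $O(\beta N)$. On the same problem, AID diverges with positive probability for every $\lambda$ (Appendix C).

## 5 Conclusions

We determined the stepsize ratios for which noisy AggITD is stable on all nonconvex lower-level problems. Our results concern one hypergradient estimate and use injected isotropic noise, so they do not by themselves explain the experiments of Xiao and Ji. Stability also does not imply a small bias when $\eta_B$ is large. Natural next steps are the analysis of the outer loop and the exact threshold in each fixed dimension.

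# Supplementary Materials

We use three standard facts about (4), all in Chapter 4 of Bakry et al. (2014). Every log-concave probability density satisfies it with some $\mu>0$. This property survives bounded perturbations of the log-density. It implies $\int e^{a|y|}d\pi<\infty$ for some $a>0$.

## A Proof of Lemmas 1–4

### A.1 Proof of Lemma 1

Since $H$ is bounded, cutoff and mollification reduce the claim to $v\in C_c^\infty$. Put $\mathsf Dv=\operatorname{div}v-\langle\nabla g,v\rangle/T$. Two integrations by parts give
$$T\|\mathsf Dv\|_\pi^2=\int\big(T\operatorname{tr}[(\nabla v)^2]+v^\top Hv\big)d\pi\le T\|\nabla v\|_\pi^2+\int v^\top Hv\,d\pi.\tag{5}$$
This proves the claim for $\mu=0$.

For $\mu>0$, let $\bar v=\int v\,d\pi$ and $\varphi(y)=\langle\bar v,y-\mathbb E_\pi y\rangle$. By (4),
$$|\bar v|^2=\int\langle v,\nabla\varphi\rangle d\pi=-\int\varphi\,\mathsf Dv\,d\pi\le\sqrt{T/\mu}\,|\bar v|\,\|\mathsf Dv\|_\pi .$$
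So the right side of (5) is at least $\mu|\bar v|^2$. Applying (4) to each coordinate also gives $T\|\nabla v\|_\pi^2\ge\mu\|v-\bar v\|_\pi^2$. Add these two inequalities with weights $r$ and $1-r$. ∎

### A.2 Proof of Lemma 2

**Local steps.** Fix the samples in (1). The Lipschitz constants $l_v$ of $y\mapsto y_v^i$ and the distances $e_v=|y_v^i-y|$ satisfy
$$l_{v+1}\le\Big(1+\frac{\beta L}{\tau_i}\Big)l_v+\frac{2\beta L}{\tau_i},\qquad e_{v+1}\le\Big(1+\frac{\beta L}{\tau_i}\Big)e_v+\frac{\beta|q|}{\tau_i}.$$
Hence $l_v\le3e^{\beta L}-2\le\Lambda$ and $e_v\le2\beta|q|$. Writing $S(y)=y-\beta b(y)$, we obtain
$$\operatorname{Lip}(S)\le\Lambda,\qquad |b(y)-q(y)|\le2\beta L|q(y)|.\tag{6}$$

**Normalization.** Replace $y$ by $y\sqrt{L/(\alpha T)}$, $G_i$ by $G_i/(\alpha T)$, and $\beta$ by $\beta L$. Now $L=1$, the noise has covariance $2\beta I$, and $\pi\propto e^{-\alpha g}$, where $\alpha=1-\delta$ and $\delta=\sqrt\beta$. The rescaled constants satisfy $(1+\rho)d^{3/2}+\sigma^2\le2K$. For small $c_0$, we therefore have $\delta\le1/256$, $\delta\sigma^2\le1/4$ and $\beta d\le c_0$.

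Fix an endpoint $y'$, and put
$$a=\nabla g(y'),\quad q'=q(y')=a+n,\quad \Gamma=H(y')-\nabla q(y'),\quad A=|a|+\sigma .$$
Both $n$ and $\Gamma$ have mean zero, with $|n|\le\sigma$ and $\|\Gamma\|\le2$. Substituting $y=y'-h$ in the transition density gives
$$\frac{d(\pi P)}{d\pi}(y')=\mathbb E\int(4\pi\beta)^{-d/2}\exp\Big(-\frac{|h-\beta q'|^2}{4\beta}+R\Big)dh,\tag{7}$$
where
$$R=\alpha\big(g(y')-g(y)\big)-\tfrac12\langle h,b(y)+q'\rangle+\tfrac\beta4\big(|q'|^2-|b(y)|^2\big).$$

**Expansion.** Taylor's formula and (6) give
$$g(y')-g(y)=\langle a,h\rangle-\tfrac12h^\top H(y')h+r_1,\qquad b(y)=q'-\nabla q(y')h+r_2+r_3,$$
with
$$|r_1|\le\min\{\rho|h|^3/6,|h|^2\},\quad |r_2|\le\min\{\rho|h|^2/2,2|h|\},\quad |r_3|\le2\beta(A+|h|).$$
Also $|q'|^2-|b|^2\le2A|b-q'|\le4A|h|+4\beta A^2$. With $\psi(s)=\min\{\rho s^3,2s^2\}$, it follows that
$$R\le-\langle\delta a+n,h\rangle-\tfrac12h^\top\Gamma h+2\delta|h|^2+2\beta A|h|+\beta^2A^2+\psi(|h|).$$

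Absorb the linear term into the Gaussian in (7). Completing the square produces the factor $\exp(-\alpha\beta\delta|a|^2-\alpha\beta\langle n,a\rangle)$. The integral becomes an expectation over
$$h=\beta\big((1-2\delta)a-n\big)+\sqrt{2\beta}\,\xi,$$
where $\xi$ is standard Gaussian and independent of the samples.

Let $r=\sqrt{2\beta}|\xi|$. Then $|h|\le\beta A+r$ and $\psi(|h|)\le8\beta^2A^2+\psi(2r)$. Thus (7) is at most
$$\mathbb E\exp\big(-\alpha\beta\delta|a|^2+X+16\beta^2A^2+4\beta Ar+4\delta r^2+\psi(2r)\big),$$
where $X=-\alpha\beta\langle n,a\rangle-\beta\xi^\top\Gamma\xi$. By Young's inequality and $\delta\le1/256$,
$$16\beta^2A^2+4\beta Ar\le\tfrac18\beta\delta A^2+64\delta r^2\le\tfrac14\beta\delta(|a|^2+\sigma^2)+64\delta r^2 .$$

**Averaging.** Given $\xi$, the variable $X$ has mean zero and $|X|\le s_1+s_2$, where $s_1=\beta\sigma|a|$ and $s_2=2\beta|\xi|^2$. By convexity of $\log\cosh$,
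$$\log\mathbb E[e^X\mid\xi]\le\log\cosh(s_1+s_2)\le s_1^2+\min\{s_2,s_2^2\}.$$
Since $s_1^2\le\beta\delta|a|^2/4$, the total coefficient of $|a|^2$ is negative. So (7) is at most $e^{\beta\delta\sigma^2/4}\,\mathbb Ee^Z$, with
$$Z=68\delta r^2+\psi(2r)+\min\{s_2,s_2^2\}.$$
We have both $0\le Z\le C\beta|\xi|^2$ and $Z\le C(1+\rho)\beta^{3/2}(1+|\xi|^3)$. The first bound and $\beta d\le c_0$ give $\mathbb Ee^{2Z}\le2$. Therefore
$$\mathbb Ee^Z\le1+\mathbb E[Ze^Z]\le1+(2\mathbb EZ^2)^{1/2}\le1+C(1+\rho)(\beta d)^{3/2}.$$
This bounds (7) by $e^\varepsilon$, uniformly in $y'$. ∎

### A.3 Proof of Lemma 3

Let $s^2=2\alpha\beta T$ and $W(y)=\mathbb E\varphi(y+s\xi)$. Then $s\nabla W(y)=\mathbb E[\xi\varphi(y+s\xi)]$. The functions $1,\xi_1,\dots,\xi_d$ are orthonormal, so Bessel's inequality gives
$$W(y)^2+s^2|\nabla W(y)|^2\le\mathbb E\varphi(y+s\xi)^2 .$$
Since $P\varphi=\mathbb E[W\circ S]$, Jensen's inequality and (6) yield
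$$(P\varphi)^2+s^2\Lambda^{-2}|\nabla P\varphi|^2\le P(\varphi^2).$$
Integrate against $\pi$ and apply Lemma 2. ∎

### A.4 Proof of Lemma 4

The law of $y^1$ is a mixture of Gaussians with covariance $2\alpha\beta TI$ and bounded centers. Since $g(y)\le L|y|^2/2+O(1+|y|)$ and $\alpha\beta L<1$, we get $\chi_1<\infty$.

By Lemma 3, $P$ extends to $L^2(\pi)$ with norm at most $e^{\varepsilon/2}$. Its adjoint satisfies $u_{t+1}=P^*u_t$, which gives $\chi_{t+1}\le e^{\varepsilon/2}\chi_t$.

Now let $\varepsilon\le\beta\mu/4$. Apply Lemma 3 to a centered $\varphi$, and use (4) and $2\alpha\Lambda^{-2}\ge1$. This gives
$$\operatorname{Var}_\pi(P\varphi)\le\frac{e^\varepsilon}{1+\beta\mu}\operatorname{Var}_\pi(\varphi)\le e^{-\beta\mu/2}\operatorname{Var}_\pi(\varphi).$$
By duality, $P^*$ contracts differences of densities by the factor $e^{-\beta\mu/4}$. The contraction mapping theorem gives $u_\infty$ and the stated convergence.

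Take $n=\lceil4/(\beta\mu)\rceil$. By Lemma 2, the density $(P^*)^n1$ is at most $e^{\varepsilon n}$, so its variance is at most $e^{\varepsilon n}-1\le C\varepsilon/(\beta\mu)$. Writing $u_\infty-1=(P^*)^n(u_\infty-1)+((P^*)^n1-1)$ gives
$$\|u_\infty-1\|_\pi\le e^{-1}\|u_\infty-1\|_\pi+C\sqrt{\varepsilon/(\beta\mu)}.$$
Rearranging completes the proof. ∎

## B Proof of Theorem 1

Every matrix $I-\lambda\widehat H$ is positive definite. For complex $s$ with $0\le\operatorname{Re}s\le1$, let $Z(s)$ be the vector $z_Q^N$ obtained when each factor in (2) is replaced by
$$D_s=(I-\lambda\widehat H)^{sp/2}.$$
Then $Z(2/p)=z_Q^N$. On the line $\operatorname{Re}s=0$ the factors are unitary, so $|Z(s)|\le M$.

**Step 1: an operator for second moments.** Fix $s$ with $\operatorname{Re}s=1$. For a bounded measurable field $U$ of Hermitian matrices, define
$$V=PU,\qquad \mathcal TU(y)=\mathbb E\big[D_s(y)^*\,V(y)\,D_s(y)\big],$$
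where the expectation is over the Hessian samples. These samples are independent of the lower-level updates. The Markov property therefore gives
$$\mathbb E|Z(s)|^2=\mathbb E\big[(z_Q^Q)^\top(\mathcal T^{N-Q}I)(y^{Q+1})\,z_Q^Q\big]\le M^2\chi_{Q+1}\|\mathcal T^{N-Q}I\|_\pi.\tag{8}$$

**Step 2: its norm.** The matrix $D_s$ is the product of $A=(I-\lambda\widehat H)^{p/2}$ and a unitary matrix that commutes with $A$. Hence
$$|D_s^*VD_s|^2=\operatorname{tr}(A^2VA^2V)\le|A^2V|^2=\operatorname{tr}(VA^4V).$$
Since $p\lambda\le\beta$, we have $A^4\preceq e^{-2p\lambda\widehat H}\preceq(1+4\beta^2L^2)I-2p\lambda\widehat H$. By Jensen's inequality,
$$\|\mathcal TU\|_\pi^2\le(1+4\beta^2L^2)\|V\|_\pi^2+E,\qquad E=-2p\lambda\int\operatorname{tr}(VHV)\,d\pi .$$

We bound $E$ in two ways. The first bound is Lemma 1 with $r=p\lambda/\beta$, applied to the real and imaginary parts of each column of $V$. The second uses $\|H\|\le L$:
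$$E\le2\beta T\|\nabla V\|_\pi^2-2\gamma\|V\|_\pi^2,\qquad E\le2\beta L\|V\|_\pi^2 .$$
Combine them with weights $\kappa=(1-2\gamma)\alpha\Lambda^{-2}$ and $1-\kappa$. Since $\gamma\le\beta L/2$, we have $0\le1-\kappa\le C\sqrt{\beta L}$. Thus
$$\|\mathcal TU\|_\pi^2\le\big(1-2\gamma+C(\beta L)^{3/2}\big)\big(\|V\|_\pi^2+2\alpha\Lambda^{-2}\beta T\|\nabla V\|_\pi^2\big).$$
Lemma 3, applied entrywise, bounds the last factor by $e^\varepsilon\|U\|_\pi^2$. For large $C_0$, this gives $\|\mathcal TU\|_\pi\le e^{\varepsilon-\gamma}\|U\|_\pi$. As $\|I\|_\pi=\sqrt d$, inequality (8) becomes
$$\mathbb E|Z(s)|^2\le\mathcal B:=\sqrt d\,\chi_{Q+1}M^2e^{(\varepsilon-\gamma)(N-Q)}\qquad(\operatorname{Re}s=1).$$

**Step 3: interpolation.** Write $z=z_Q^N$ and $\mathcal M=\mathbb E|z|^p$. Define
$$\Phi(s)=\mathbb E\big[\mathbf 1_{z\ne0}\,|z|^{p(1-s/2)-1}\,z^\top Z(s)\big].$$
For fixed $N$, the vectors $z$ and $Z(s)$ are uniformly bounded. So $\Phi$ is bounded and continuous on the strip, and analytic inside it.

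We have $\Phi(2/p)=\mathcal M$. On the left edge, $|\Phi|\le M\mathcal M$. On the right edge, $|\Phi|\le(\mathcal M\mathcal B)^{1/2}$ by Cauchy–Schwarz. Hadamard's three-lines theorem gives
$$\mathcal M\le(M\mathcal M)^{1-2/p}(\mathcal M\mathcal B)^{1/p}.$$
That is, $\mathcal M\le M^{p-2}\mathcal B$. ∎

## C Proof of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

**Construction.** We choose a finite set of pairwise nonparallel unit vectors $k$ with weights $a_k^2$, where $a_k>0$. In case (b), take the single vector $k=1$ with weight $1$. In case (a), take

- each coordinate vector, with weight $2$;
- each vector $d^{-1/2}(1,\pm1,\dots,\pm1)$, with weight $d^2/2^{d-1}$.

For a unit vector $u$, a sum $\sum_i\pm u_i$ with independent uniform signs has second moment $1$ and fourth moment $3-2\sum_iu_i^4$. Hence, in case (a),
$$\sum_ka_k^2\langle k,u\rangle^2=d+2,\qquad\sum_ka_k^2\langle k,u\rangle^4=3.\tag{9}$$

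For a small $\nu>0$, define
$$g_0(y)=-\nu\sum_ka_k\cos\langle k,y\rangle+\nu^3\sqrt{1+|y|^2}.$$
All derivatives of positive order are bounded, and $0$ is the unique global minimizer. The measure $\pi$ is a bounded perturbation of a log-concave measure, so we may take $\mu>0$. By translation, assume $x=0$.

**Test function.** Let $\ell(z)=\log|z|$ and $\omega(z)=1$ in case (a). Let $\ell(z)=\omega(z)=|z|^p$ in case (b). Write $c_k=\cos\langle k,y\rangle$, $s_k=\sin\langle k,y\rangle$ and $X_k=\langle k,z\rangle\langle k,\nabla_z\rangle$. Consider the operator
$$\mathcal G=\Delta_y-\langle\nabla g_0,\nabla_y\rangle-\theta\langle Hz,\nabla_z\rangle=\Delta_y+\nu\mathcal G_1+\nu^3\mathcal G_3 .$$
Here
$$\mathcal G_1=-\sum_ka_k\big(s_k\langle k,\nabla_y\rangle+\theta c_kX_k\big),$$
and $\mathcal G_3$ comes from $\sqrt{1+|y|^2}$, so its coefficients are bounded in $y$.

Put $\varphi_1=-\theta\sum_ka_kc_kX_k\ell$. Then $\Delta_y\varphi_1+\mathcal G_1\ell=0$, and
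$$\mathcal G_1\varphi_1=\theta\sum_{j,k}a_ja_k\big(\theta c_jc_kX_jX_k\ell-\langle j,k\rangle s_js_kX_k\ell\big).$$
This is a trigonometric polynomial in $y$. Because the vectors are nonparallel, its constant term is
$$\bar\ell=\frac\theta2\sum_ka_k^2(\theta X_k^2-X_k)\ell .$$
Divide every other term by the squared length of its frequency, and call the sum $\varphi_2$. Then $\Delta_y\varphi_2+\mathcal G_1\varphi_1=\bar\ell$. For $\Psi=\ell+\nu\varphi_1+\nu^2\varphi_2$, homogeneity in $z$ gives
$$\Psi=\ell+O(\nu\omega),\qquad\mathcal G\Psi=\nu^2\bar\ell+O(\nu^3\omega),$$
uniformly in $y$ and $z\ne0$.

In case (a), put $b_k=\langle k,z/|z|\rangle^2$. Then $X_k\ell=b_k$ and $X_k^2\ell=2b_k-2b_k^2$. By (9),
$$\bar\ell=\frac\theta2\big[(2\theta-1)(d+2)-6\theta\big]=\frac\theta2\big[2\theta(d-1)-(d+2)\big]>0 .$$
In case (b), $\bar\ell=\frac{\theta p}2(\theta p-1)|z|^p>0$. In both cases, we can fix $\nu$ so small that $|\Psi-\ell|\le\omega/2$ and $\mathcal G\Psi\ge2c'\omega$ for some $c'>0$.

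**The discrete chain.** The pair $(y^{t+1},z_Q^t)$ is a Markov chain. By (6) and the boundedness of $\nabla g_0$, its increments from a state $(y,z)$ are
$$-\beta\nabla g_0(y)+O(\beta^2)+\sqrt{2\alpha\beta}\,\xi\qquad\text{and}\qquad-\theta\beta H(y)z .$$
The derivatives of $\Psi$ of orders one to three are bounded on $\mathbb R^d\times\{1/2\le|z|\le2\}$. Let $\Psi_t=\Psi(y^{t+1},z_Q^t)$, and let $\mathbb E_t$ denote expectation given the chain up to this state. Taylor's formula, homogeneity and $1-\alpha=O(\sqrt\beta)$ give
$$\mathbb E_t[\Psi_{t+1}-\Psi_t]=\beta\mathcal G\Psi+O(\beta^{3/2}\omega)\ge c'\beta\omega\tag{10}$$
for all small $\beta$, uniformly in the state and in $\tau_i$.

In case (a), the increments of $\Psi_t$ have bounded conditional second moments. The martingale strong law and (10) give $\liminf_N\Psi_N/N\ge c'\beta$ almost surely. Since $\Psi-\log|z|$ is bounded, (a) follows.

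In case (b), $\omega/2\le\Psi\le2\omega$. So (10) gives $\mathbb E\Psi_{t+1}\ge(1+c'\beta/2)\mathbb E\Psi_t$, and (b) follows. ∎

**AID on the same problem.** The nonzero trigonometric polynomial $\sum_ka_kk_1^2c_k$ has no constant term, so it takes negative values. For small $\nu$, we therefore have $e_1^\top H(y)e_1<0$ on a nonempty open set. For $N\ge1$, the iterate $y^N$ lies in this set with positive probability. There $e_1$ has a nonzero component in a negative eigenspace of $H(y^N)$. Hence $H(y^N)(I-\lambda H(y^N))^ne_1$ grows exponentially in $n$ for every $\lambda>0$.

### C.2 Proof of Corollary 1

Let $\bar p=\max\{2,p\}$, and suppose $\theta\le1/\bar p$. Theorem 1 with $\mu=0$ and Lemma 4 give
$$\mathbb E|z_Q^N|^{\bar p}\le\sqrt d\,\chi_1M^{\bar p}e^{\varepsilon N}\qquad\text{for all }Q\le N.$$
Also $|\widetilde h|\le M+\lambda(N+1)L|z_Q^N|$. Stability follows from Jensen's inequality and $\varepsilon/\beta\to0$.

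Suppose instead that $\theta>1/\bar p$. Then one case of Theorem 2 applies. In either case, $\mathbb E|z_0^N|^p\ge e^{c''\beta N}$ for all large $N$, with $c''>0$ independent of $\beta$. Since
$$z_0^t-z_0^{t-1}=-\lambda\big(I-\lambda H(y^t)\big)^{-1}H(y^t)z_0^t,$$
we have $|z_0^N|\le1+2\lambda\sum_{t=1}^N|H(y^t)z_0^t|$. It follows that
$$\limsup_{N\to\infty}(\beta N)^{-1}\log\mathbb E|H(y^N)z_0^N|^p\ge c''.$$
On this problem $\widetilde h=\lambda(N+1)H(y^N)z_Q^N$, and $Q=0$ with probability $1/(N+1)$. So $\theta$ is not universally $p$-stable. ∎

## D Proof of Corollary 2

**Second moment.** Apply Theorem 1 with $p=\beta/(2\lambda)\ge2$, so that $\gamma=\beta\mu/2$. By Lemma 4, $\chi_t=\|u_\infty\|_\pi\le C$. Therefore
$$(\mathbb E|z_Q^N|^2)^{1/2}\le(\mathbb E|z_Q^N|^p)^{1/p}\le C\bar Me^{-\lambda\mu(N-Q)/2}.\tag{11}$$
Substituting (11) into $\mathbb E|\widetilde h^I|^2\le\lambda^2(N+1)L^2\sum_{Q=0}^N\mathbb E|z_Q^N|^2$ proves the first claim.

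**Mean of the estimator.** Define all the vectors $z_Q^t$ with common Hessian samples, and let $w^N=\lambda\sum_{Q=0}^Nz_Q^N$. By (11), $(\mathbb E|w^N|^2)^{1/2}\le C\bar M/\mu$. Moreover,
$$\mathbb E\widetilde h=\mathbb E\nabla_xf-\mathbb E[Jw^N],\qquad w^N=(I-\lambda\widehat H)w^{N-1}+\lambda z_N^N,$$
with all derivatives evaluated at $y^N$.

By stationarity, the law of $z_Q^N$ depends only on $N-Q$. So $\mathbb Ew^N-\mathbb Ew^{N-1}=\lambda\mathbb Ez_0^N$, and the recursion gives
$$\mathbb E[Hw^{N-1}]=\mathbb E\nabla_yf-\mathbb Ez_0^N .$$
Replacing $w^{N-1}$ by $w^N$ on the left changes it by at most
$$\lambda L\big(L\,\mathbb E|w^{N-1}|+M\big)\le C\bar M\lambda L^2/\mu\le C\bar M\sqrt{\varepsilon/(\beta\mu)}.$$
The last step uses $\lambda L^2/\mu\le\varepsilon/(\beta\mu)\le1$.

Now write $J=-BH+(J+BH)$. Two applications of Cauchy–Schwarz give
$$|\mathbb E[(J+BH)w^N]|\le\|u_\infty\|_\pi^{1/2}\,\eta_B\,(\mathbb E|w^N|^2)^{1/2}\le C\bar M\eta_B/\mu .$$
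Replacing the invariant law by $\pi$ in the mean of $\nabla_xf+B\nabla_yf$ costs at most $(1+\|B\|)M\|u_\infty-1\|_\pi$. Together with (11) and Lemma 4, this proves the bias bound with $\mathbb E_\pi[\nabla_xf+B\nabla_yf]$ in place of $\nabla f_T(x)$.

**Comparison with $\nabla f_T$.** The functions $f$ and $\nabla g$ grow at most linearly, and $\pi$ has an exponential moment. We may therefore differentiate under the integral and integrate by parts, which gives
$$\nabla f_T=\mathbb E_\pi\nabla_xf-\frac1T\operatorname{Cov}_\pi(\nabla_xg,f),\qquad\mathbb E_\pi\nabla_yf=\frac1T\operatorname{Cov}_\pi(\nabla_yg,f).$$
The Jacobian of $y\mapsto\nabla_xg+B\nabla_yg$ is $J+BH$. Testing against unit vectors and applying (4) to both factors of the covariance, we obtain
$$\big|\nabla f_T-\mathbb E_\pi[\nabla_xf+B\nabla_yf]\big|=\frac1T\big|\operatorname{Cov}_\pi(\nabla_xg+B\nabla_yg,f)\big|\le\frac{\eta_BM}{\mu}.$$
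This completes the proof. ∎
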